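# Keeping Sellers in Order: Controlled Anonymity and the Interpolated Median under Likelihood Ratio Ordering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unfair raters who can identify sellers can make two sellers of similar quality indistinguishable, whatever estimator a reputation system uses. This paper asks whether concealing the sellers removes that limit. It assumes that fair ratings are ordered by likelihood ratio, as normal ratings of equal variance are, and that every seller meets the same share of unfair raters, who react arbitrarily to the service they receive. At the level of rating distributions, such raters can reverse the order of two means. If they are a minority, they cannot reverse two medians, and on a finite scale the *interpolated median* keeps the better seller strictly ahead, however small the difference in quality. The paper determines all continuous scores of positive histograms that no such minority can reverse. Where neither extreme grade holds a majority, each is a nondecreasing function of the interpolated median. The paper also gives a finite-sample method for publishing the ranking of sellers of constant quality under adaptive attack. Finally, for normal ratings, it finds the exact share of better-informed unfair raters that can be tolerated.

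## INTRODUCTION

Dellarocas (2004) proposed several defenses against unfair ratings in online marketplaces. Under *controlled anonymity*, the marketplace knows who its traders are but hides them from one another, so that unfair raters cannot choose their victims. Under *median filtering*, reputations are medians instead of means. If fair ratings are normal with standard deviation $\sigma$ and a share $\delta<1/2$ of ratings is unfair, the asymptotic bias of the median is at most

$$B=\sigma\,\Phi^{-1}\!\left(\frac{1}{2(1-\delta)}\right), \tag{1}$$

where $\Phi$ is the standard normal distribution function.

That chapter analyzes the two defenses separately, and neither analysis says whether the better of two sellers ends up with the better reputation. Bound (1) says nothing about sellers whose qualities differ by at most $2B$. Anonymity leaves a gap as well: a rater who does not know the seller's name still experiences the service, and can punish it for being good.

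The first limitation is intrinsic to the usual contamination model. The median already has minimax bias there (Huber, 1964), and two distributions can be told apart only if their contamination neighborhoods are disjoint (Huber, 1965). Later work on selecting the best of several contaminated sources (Altschuler, Brunel, & Malek, 2019) and on the sample complexity of robust tests (Vallinayagam, Pensia, & Jog, 2026) faces the same barrier, because contamination may be chosen separately for each source or hypothesis.

Anonymity forces one corruption rule to act on all sellers. Epidemiologists call this *nondifferential misclassification*. They know that it can reverse a trend (Dosemeci, Wacholder, & Lubin, 1990), and they have obtained positive results by imposing monotonicity conditions on the errors (Weinberg, Umbach, & Greenland, 1994; Ogburn & VanderWeele, 2013). A strategic rater need not respect such conditions. Medians of ordinal ratings have also been advocated on other grounds, including invariance under relabeling of the scale (Chen, Oparina, Powdthavee, & Srisuma, 2019) and resistance to strategic grading (Balinski & Laraki, 2007). How to break ties between equal medians is disputed. Fabre (2021) compares four rules, among them the classical interpolated median of grouped data, which he calls the *usual judgment*.

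This paper shows that anonymity and the median, used together, remove the $2B$ barrier when fair ratings are ordered by likelihood ratio and unfair raters are a minority. Its central contribution is a converse for finite scales. Protection against all such minorities forces the ranking given by the interpolated median, up to ties and apart from two end regions that are described exactly. The paper first sets out the attacks that survive anonymity. It then presents these results, explains how to publish a ranking without losing the protection, and measures the cost of imperfect anonymity. It closes with implications for marketplace design.

## UNFAIR RATINGS UNDER CONTROLLED ANONYMITY

Ratings are either real numbers or *grades* $1,\dots,k$. A distribution on the grades is called a *histogram*. Every transaction gives the buyer an *experience*, which is the rating that a fair buyer would submit, and every transaction is rated.

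Let $P$ and $Q$ be the distributions of experiences with two sellers. Write $P\le_{\rm lr}Q$ if the density $\rho=dQ/d(P+Q)$ has a nondecreasing version with values in $[0,1]$. This is the *likelihood ratio order*, which is a partial order (see Dümbgen & Mösching, 2023). For histograms it means that $P_iQ_j\ge P_jQ_i$ whenever $i<j$. I call $Q$ *better* than $P$ if $P\le_{\rm lr}Q$ and $P\ne Q$. Normal distributions of equal variance are ordered in this way by their means, and remain so after clipping or rounding.

An *anonymous attack* consists of a share $\delta$ of unfair raters and a Markov kernel $K$ that turns an unfair rater's experience into a rating. The two sellers' ratings then have distributions

$$G=(1-\delta)P+\delta\,PK,\qquad H=(1-\delta)Q+\delta\,QK. \tag{2}$$

The attackers may know $P$, $Q$ and the estimator, and $K$ is unrestricted. Anonymity enters only through the fact that $\delta$ and $K$ are the same for both sellers. I call (2) a *minority attack* if $\delta<1/2$.

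### Effects When Reputations Are Based on the Mean

Let experiences be normal with means $\mu$ and $\mu+\Delta$, clipped to an interval of length $R$ with both means in its interior. Put

$$\tau(d)=2\Phi(d/2)-1 .$$

Suppose that unfair raters give the lowest rating after an experience above $\mu+\Delta/2$, and the highest rating otherwise. The better seller's mean rating minus the worse seller's is then at most $(1-\delta)\Delta-\delta R\,\tau(\Delta/\sigma)$. For small $\Delta$, this is negative as soon as

$$\frac{\delta}{1-\delta}>\frac{\sigma\sqrt{2\pi}}{R}.$$

On a scale from 0 to 9 with $\sigma=0.5$, an unfair share of 13% suffices. Anonymity alone therefore does not protect a ranking.

### Effects When Reputations Are Based on the Ordinary Median

If all unfair raters report the same value $m$, every normal seller whose mean is within $B$ of $m$ has median $m$. On a finite scale, ties are common even without an attack. Breaking them by the mean restores the previous weakness, as Figure 1 shows. Its last column is the estimator studied in the next section.

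*Figure 1. An Anonymous Attack with $\delta=0.4$ (Unfair Raters Report 2 as 5, 4 as 1, and 3 as 3)*

| | Shares of grades 1 to 5 (%) | Mean | Median | Interpolated median |
|---|---|---|---|---|
| Worse seller, fair | 0, 30, 60, 10, 0 | 2.80 | 3 | 2.83 |
| Better seller, fair | 0, 10, 60, 30, 0 | 3.20 | 3 | 3.17 |
| Worse seller, attacked | 4, 18, 60, 6, 12 | **3.04** | 3 | 2.97 |
| Better seller, attacked | 12, 6, 60, 18, 4 | **2.96** | 3 | 3.03 |

## MECHANISMS FOR IMMUNIZING SELLER RANKINGS AGAINST ANONYMOUS ATTACKS

### Preserving the Order of Sellers Using the Interpolated Median

Write $Gf$ for $\int f\,dG$. A *cut* at a point $x$ is a function equal to $-1$ below $x$, to $+1$ above $x$, and to some number in $[-1,1]$ at $x$. Thus $Gf$ is the share of ratings above the cut minus the share below, with the ratings at $x$ divided between the two sides.

A cut is *balanced* for $G$ and $H$ if $Gf+Hf=0$. One always exists: take $x$ to be a median of $(G+H)/2$ and adjust the value at $x$. Comparing two samples at such a cut is the median test of Mood (1950).

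On a finite scale, the cuts are the functions

$$f_z(i)=\max\{-1,\min\{1,\,2(i-z)\}\},\qquad \tfrac12\le z\le k+\tfrac12 .$$

The map $z\mapsto Gf_z$ is continuous and nonincreasing, and runs from $1$ to $-1$. It is strictly decreasing when $G$ is *positive*, that is, when every grade has a positive share.

**Definition:** The *interpolated median* $M(G)$ is the solution $z$ of $Gf_z=0$, or the midpoint of the solutions if there are several. If $G$ is positive, $m$ is a median grade, and $q,r,p$ are the shares below, at and above $m$, then

$$M(G)=m+\frac{p-q}{2r}. \tag{3}$$

To measure the distance between two sellers, let $\|D\|$ denote the total mass of $|D|$, and put

$$D_\pi=(1-\pi)Q-\pi P,\qquad \Gamma(P,Q)=\min_{0\le\pi\le1}\|D_\pi\|.$$

This number is positive whenever $P\neq Q$. For unclipped normal distributions it equals $\tau(\Delta/\sigma)$.

**Proposition 1:**

(a) *Let $Q$ be better than $P$. Under any minority attack, every cut $f$ that is balanced for $G$ and $H$ satisfies*

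$$Hf=-Gf\ \ge\ (1-2\delta)\,\Gamma(P,Q)>0. \tag{4}$$

*Consequently, no median of $G$ exceeds a median of $H$, and on a finite scale $M(G)<M(H)$.*

(b) *On a finite scale, if $P\le_{\rm lr}Q$ fails, then some minority attack gives $M(G)>M(H)$.*

**Proof:** See Appendix.

Part (a) requires no relation between the unfair share and the quality difference. Unfair raters can bias both reputations by far more than the difference between them, and the order still survives. Part (b) shows that the likelihood ratio order is exactly the hypothesis needed. In particular, stochastic dominance would not suffice.

### Identifying All Immune Scores

A designer might prefer another tie-breaking rule, or an altogether different formula. The next result shows how little freedom there is. Fix $k\ge3$.

**Definition:** A *score* is a real function $S$ on positive histograms. For positive $G$ and $H$, write $G\to H$ if (2) holds for some minority attack and some histograms $P,Q$ with $Q$ better than $P$. The score is *immune* if $G\to H$ implies $S(G)\le S(H)$.

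By Proposition 1, $M$ is immune. Call $G$ *bottom-heavy* if $G_1>1/2$, and *top-heavy* if $G_k>1/2$. Two histograms are *at the same end* if both are bottom-heavy or both are top-heavy.

**Proposition 2:** *Let all observed histograms below be positive.*

(a) *If $M(G)<M(H)$ and $G,H$ are not at the same end, then either $G\to H$, or $G\to F\to H$ for some $F$. Hence every immune score, continuous or not, has $S(G)\le S(H)$.*

(b) *A continuous score is immune if and only if $S(G)\le S(H)$ in each of the following cases:*

1. *$G$ and $H$ are not at the same end, and $M(G)\le M(H)$.*
2. *Both are bottom-heavy, and $\dfrac{G_j}{2G_1-1}\le\dfrac{H_j}{2H_1-1}$ for every $j>1$.*
3. *Both are top-heavy, and $\dfrac{G_j}{2G_k-1}\ge\dfrac{H_j}{2H_k-1}$ for every $j<k$.*

*In particular, on histograms in which neither extreme grade has a majority, every continuous immune score is a nondecreasing function of $M$.*

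**Proof:** See Appendix.

Formula (3) is usually justified by imagining each grade spread evenly over an interval. No such assumption was made here. The linear interpolation follows from immunity.

Part (a) rules out the other three tie-breaking rules compared by Fabre (2021). Two pairs of histograms on three grades suffice:

- The histograms $(.34,.31,.35)$ and $(.20,.50,.30)$ have interpolated medians 2.02 and 2.10. The *majority judgment* of Balinski and Laraki looks at the largest of the shares above and below the median, and prefers the first.
- The histograms $(.10,.70,.20)$ and $(.40,.15,.45)$ have interpolated medians 2.07 and 2.17. The *typical judgment*, which compares $p-q$, and the *central judgment*, which compares $p/q$, both prefer the first.

Each of these rules therefore ranks a worse seller strictly higher under some minority attack.

Case 3 matters in marketplaces where most ratings are at the top grade. There the designer does have a choice. Among top-heavy sellers, no minority attack reverses the ranking by a small value of

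$$\frac{\sum_{j<k}c_jG_j}{2G_k-1},$$

for any weights $c_j\ge0$. A one-star rating may thus be penalized more heavily than a four-star rating, provided that the penalty is divided by the margin of the five-star majority.

### Using Tiers to Publish Reputations

The analysis so far leaves out a difficulty. A marketplace must publish reputations, and a number attached to only one seller works as a name. Real samples are also finite, and attackers can change strategy as they go.

The following mechanism addresses these points by comparing only sellers who have always carried the same public label. It borrows confidence-based elimination (Even-Dar, Mannor, & Mansour, 2006) and randomization among the remaining candidates (Zhong, Cheung, & Tan, 2021) from the bandit literature.

#### *Description of Tiered Publication*

There are $N$ sellers and $k$ grades. The designer chooses an error probability $\alpha\in(0,1)$ and a waiting period $E_0>0$, and sets

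$$L_j=\ln\frac{2N(k+1)j(j+1)}{\alpha},\qquad w(E)=\min_{j=1,2,\dots}\left(2^{-j}E+2^jL_j\right).$$

**Step 1:** Maintain an ordered list of tiers, starting with a single tier. A buyer chooses a tier, and the marketplace draws the seller uniformly from it without revealing the draw.

**Step 2:** After a transaction in a tier of size $n$, add $1/n$ to the *exposure* $E$ of each of its members. Members of a tier always have equal exposure. For each seller $s$, let $V_s(z)$ be the sum of $f_z$ over all ratings that $s$ has received.

**Step 3:** In a tier with $E\ge E_0$, say that $s'$ *outranks* $s$ if, for some $z$,

$$V_s(z)<-w(E)\quad\text{and}\quad V_{s'}(z)>w(E).$$

If the tier can be divided into two nonempty parts so that every member of the upper part outranks every member of the lower, replace it by these two tiers. Repeat until no division is possible.

#### *Analysis of Tiered Publication*

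Before each transaction, an adversary who knows the sellers' distributions and the entire past chooses the tier, decides whether the buyer is fair, and chooses a kernel if she is not. The seller and the experience are then drawn afresh. Let $U$ be the part of a seller's exposure that comes from unfair buyers.

**Proposition 3:** *Assume that the sellers' experience distributions are constant over time and pairwise comparable in the likelihood ratio order. Assume that, for some $\delta<1/2$, every seller has $U\le\delta E$ whenever $E\ge E_0$. With probability at least $1-\alpha$, both of the following hold after every transaction.*

(a) *Every seller is better than every seller in a lower tier.*

(b) *Suppose that the distributions are not all equal. Let $\gamma$ be the least value of $\Gamma$ between two distinct ones, and put $\theta=(1-2\delta)\gamma$ and $j=\lceil\log_2(4/\theta)\rceil$. Then a tier whose exposure exceeds $\max\{E_0,\,32L_j/\theta^2\}$ contains only sellers with identical distributions.*

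**Proof:** See Appendix.

The mechanism needs no knowledge of $\delta$, $\gamma$ or the fair distributions. The leading dependence on $\theta$ and $\alpha$ cannot be improved in general. Take two grades and two sellers who earn the upper grade with probabilities $(1\pm\gamma)/2$. Unfair raters who report the opposite of their experience change these to $(1\pm\theta)/2$. For small $\theta$ and $\alpha$, ordering two such coins takes on the order of $\theta^{-2}\ln(1/\alpha)$ expected observations (Wald, 1947).

### Issues in Communities Where Anonymity Is Imperfect

Unfair raters may learn more about a seller than fair raters do. To measure the damage, let fair ratings be unclipped normal with standard deviation $\sigma$, and means $\mu$ and $\mu+\Delta$ where $\Delta>0$. Let an unfair rater's information consist of a normal signal with the seller's mean and standard deviation $\sigma_u$, where $0\le\sigma_u\le\sigma$. If $P'$ and $Q'$ are the distributions of that signal, (2) becomes

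$$G=(1-\delta)P+\delta\,P'K,\qquad H=(1-\delta)Q+\delta\,Q'K .$$

The case $\sigma_u=\sigma$ is full anonymity, and $\sigma_u=0$ is a transparent marketplace. With the convention $\tau(\infty)=1$, put

$$\kappa=(1-\delta)\,\tau(\Delta/\sigma)-\delta\,\tau(\Delta/\sigma_u).$$

**Proposition 4:** *In this normal model, let $\delta<1/2$.*

(a) *For every $K$, every balanced cut satisfies $Hf=-Gf\ge\kappa$.*

(b) *For some $K$, the total variation distance $\frac12\|H-G\|$ equals $\max\{\kappa,0\}$.*

(c) *The inequality $\kappa>0$ holds for all $\Delta>0$ if and only if*

$$\delta\le\frac{\sigma_u}{\sigma+\sigma_u}. \tag{5}$$

**Proof:** See Appendix.

When $\kappa>0$, the median test identifies the better seller from $G$ and $H$. When $\kappa\le0$, the attackers can make $G=H$, and no method can do so. The same test therefore reaches the limit of what is possible at every degree of anonymity, without knowing $\delta$, $\sigma$ or $\sigma_u$. At $\sigma_u=0$, the condition $\kappa>0$ reduces to the classical $\Delta>2B$. Figure 2 gives some values.

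*Figure 2. Quality Differences That Unfair Raters Can Conceal (Normal Ratings)*

| Unfair share | Transparent marketplace | Full anonymity | Largest $\sigma/\sigma_u$ at which none can be concealed |
|---|---|---|---|
| 9% | up to $0.25\sigma$ | none | 10.11 |
| 18% | up to $0.56\sigma$ | none | 4.56 |
| 27% | up to $0.96\sigma$ | none | 2.70 |
| 36% | up to $1.55\sigma$ | none | 1.78 |
| 45% | up to $2.67\sigma$ | none | 1.22 |

## CONCLUSIONS AND MANAGERIAL IMPLICATIONS

When fair ratings are ordered by likelihood ratio, controlled anonymity and the interpolated median together protect the order of sellers against every unfair minority. Neither does so alone. Under that assumption, the analysis supports three guidelines:

- Conceal sellers and use a median. Concealment leaves the mean open to raters who punish good service.
- On a finite scale, break ties by formula (3). Other immune rules can strictly disagree with it only between sellers who have a majority at the same extreme grade.
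- Publish tiers, and keep sellers indistinguishable until the data have separated them.

These guarantees concern order, and the reputation values themselves can still be biased. They presuppose some defense against flooding, since unfair raters must remain a minority. They also do not cover a seller who signals his identity to accomplices, although Proposition 1 still applies to any two sellers for whom (2) holds.

Three questions remain open. The first is to describe the immune scores when $\delta$ is bounded by a fixed number below one half. The second is whether uniqueness persists when immunity is required only for normal sellers, since Proposition 2 uses all likelihood ratio ordered pairs. The third is how to merge tiers again when quality changes over time.

## APPENDIX

Throughout, $e_i$ denotes the $i$th unit vector, and $Kf(x)=\int f(y)K(x,dy)$.

### Proof of Proposition 1

The first step is the classical fact that, under a monotone likelihood ratio, every threshold test is a Bayes test (Karlin & Rubin, 1956). The factor $1-2\delta$ then arises much as it does in classification with bounded label noise (Massart & Nédélec, 2006).

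**Lemma 1:** *Let $P\le_{\rm lr}Q$, fix $x$, and put $\pi=\rho(x)$. Then $D_\pi$ is nonpositive below $x$, has no mass at $x$, and is nonnegative above $x$. Hence $D_\pi f=\|D_\pi\|$ for every cut $f$ at $x$.*

*Proof.* The density of $D_\pi$ with respect to $P+Q$ is $(1-\pi)\rho-\pi(1-\rho)=\rho-\pi$, and $\rho$ is nondecreasing. QED

*Part (a).* Let $f$ be a balanced cut at $x$, and take $\pi=\rho(x)$. Since $Gf=-Hf$ and $|Kf|\le1$,

$$Hf=(1-\pi)Hf-\pi Gf=(1-\delta)D_\pi f+\delta D_\pi(Kf)\ge(1-2\delta)\|D_\pi\|. \tag{6}$$

The norm $\|D_\pi\|$ is continuous in $\pi$. It can vanish only if the total mass $1-2\pi$ is zero and $P=Q$. Thus $\Gamma(P,Q)>0$, which proves (4).

Because $Gf<0$, less than half of $G$ lies strictly above $x$, so every median of $G$ is at most $x$. Likewise every median of $H$ is at least $x$. On a finite scale, $f=f_z$ for some $z$, and $Gf_z<0<Hf_z$ gives $M(G)<z<M(H)$.

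*Part (b).* There are grades $i<j$ with $P_iQ_j<P_jQ_i$. In particular, $P_j>0$ and $Q_i>0$. Choose $a,b\in(0,1]$ with

$$P_i/P_j<b/a<Q_i/Q_j,$$

where the last ratio may be infinite. Put $f=f_{i+1/2}$ and $g=-f-ae_i+be_j$, so that $|g|\le1$.

After experience $x$, let an unfair rater report grade $k$ with probability $(1+g(x))/2$, and grade 1 otherwise. Then $Kf=g$. At $\delta=1/2$,

$$Gf=\tfrac12(bP_j-aP_i)>0,\qquad Hf=\tfrac12(bQ_j-aQ_i)<0 .$$

Both inequalities persist for $\delta$ slightly below $1/2$. They give $M(H)<i+\frac12<M(G)$. QED

### Proof of Proposition 2

The following lemma constructs attacks.

**Lemma 2:** *Let $G\ne H$ be positive histograms, let $m$ be a grade, and let $A$ be a nonnegative vector with more than half of its mass at $m$. Suppose that*

$$G=aA+G',\qquad H=bA+H',$$

*with $a,b\ge0$ and $G',H'$ nonnegative. Suppose that $G'$ is zero or has more than half of its mass below $m$, and that $H'$ is zero or has more than half of its mass above $m$. Then $G\to H$. The same holds for a half-integer $m$ if the terms in $A$ are omitted.*

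*Proof.* Rescale $A$, $a$ and $b$ so that $A$ has mass one. Write $G'=(1-a)X$ and $H'=(1-b)Y$, where $X$ and $Y$ are histograms. Here and below, omit any term whose coefficient is zero.

Let $X^<$ be $X$ conditioned on the grades below $m$, and let $Y^>$ be $Y$ conditioned on the grades above $m$. By the majority assumptions, some $\delta\in(0,1/2)$ satisfies, coordinatewise,

$$A\ge(1-\delta)e_m,\qquad X\ge(1-\delta)X^<,\qquad Y\ge(1-\delta)Y^> .$$

Set $P=ae_m+(1-a)X^<$ and $Q=be_m+(1-b)Y^>$, and define

$$\delta K(i,\cdot)=\begin{cases}X-(1-\delta)X^<, & i<m,\\ A-(1-\delta)e_m, & i=m,\\ Y-(1-\delta)Y^>, & i>m.\end{cases}$$

Rows belonging to omitted terms are arbitrary probability vectors. Every row of $K$ is then a probability vector, and substitution gives (2). Since $P$ is supported on grades at most $m$ and $Q$ on grades at least $m$, we have $P\le_{\rm lr}Q$. Finally, $P\ne Q$ because $G\ne H$. QED

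**Lemma 3:** *Let $G,H$ be positive histograms with $G_1>1/2$ and $H_1\ge1/2$. Put $b_0=(2H_1-1)/(2G_1-1)$. If $H_j>b_0G_j$ for all $j>1$, then $G\to H$.*

*Proof.* The hypothesis excludes $G=H$. We have $(H-b_0G)f_{3/2}=0$, so the first entry of $H-b_0G$ is the sum of the others. All its entries are therefore positive. For $b$ slightly above $b_0$, the vector $H'=H-bG$ is still positive, and

$$H'f_{3/2}=(b-b_0)(2G_1-1)>0.$$

Apply Lemma 2 with $m=1$, $A=G$ and $G'=0$. QED

Reversing the scale and exchanging the two sellers preserves the relation $\to$. Statements about the top end therefore follow from those about the bottom end. Note also that a positive $G$ is bottom-heavy exactly when $M(G)<3/2$, and top-heavy exactly when $M(G)>k-1/2$.

*Part (a).* If a half-integer lies strictly between $M(G)$ and $M(H)$, the last sentence of Lemma 2 gives $G\to H$. Otherwise both numbers lie in $I=[m-\frac12,m+\frac12]$ for some grade $m$.

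If $m=1$, then $G$ is bottom-heavy. By assumption $H$ is not, so $H_1=1/2$, and Lemma 3 applies with $b_0=0$. The case $m=k$ is symmetric.

Now let $1<m<k$. For a positive histogram $J$, let $J^<$ and $J^>$ be its conditional distributions below and above $m$. For $z\in I$, put $t=f_z(m)=2(m-z)$ and

$$A(J,z)=e_m+\max\{t,0\}\,J^<+\max\{-t,0\}\,J^> .$$

This vector is continuous in $z$ and satisfies $A(J,z)f_z=0$. For $z$ in the interior of $I$ we have $|t|<1$, so more than half of its mass is at $m$.

Suppose that $M(J)\in I$, and let $q$ and $p$ be the shares of $J$ below and above $m$. At $z=M(J)$ we have $J_mt=q-p$, and so

$$J-J_m\,A(J,M(J))=\min\{p,q\}\,(J^<+J^>). \tag{7}$$

The right side is positive at every grade except $m$. By continuity, we can therefore choose

$$M(G)<z_1<z_0<z_2<M(H)$$

so that, with $A^{(1)}=A(G,z_1)$ and $A^{(2)}=A(H,z_2)$, both $G-G_mA^{(1)}$ and $H-H_mA^{(2)}$ are nonnegative.

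For $\eta>0$, let $F$ be the histogram proportional to

$$G^<+G^>+\eta\,A(G,z_0).$$

It is positive and satisfies $Ff_{z_0}=0$, so $M(F)=z_0$. As $\eta\to0$, the entry $F_m$ tends to zero and all other entries have positive limits. Fix $\eta$ so small that $F-F_mA^{(1)}$ and $F-F_mA^{(2)}$ are nonnegative.

All four remainders vanish at $m$, and

$$\begin{aligned}(G-G_mA^{(1)})f_{z_1}&=Gf_{z_1}<0, & (F-F_mA^{(1)})f_{z_1}&=Ff_{z_1}>0,\\ (F-F_mA^{(2)})f_{z_2}&=Ff_{z_2}<0, & (H-H_mA^{(2)})f_{z_2}&=Hf_{z_2}>0.\end{aligned}$$

For a vector that vanishes at $m$, each of these pairings is its mass above $m$ minus its mass below $m$. Lemma 2 therefore gives $G\to F$ from the first row and $F\to H$ from the second.

*Part (b), necessity.* Let $S$ be continuous and immune. For small $\eta>0$, put $H^\eta=(1-\eta)H+\eta e_k$.

In case 1, part (a) covers $M(G)<M(H)$. If $M(G)=M(H)$, then neither histogram is bottom-heavy or top-heavy, since otherwise they would be at the same end. Hence $f_{M(H)}(k)=1$, so $M(H^\eta)>M(G)$, and part (a) gives $S(G)\le S(H^\eta)$.

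In case 2, $H^\eta$ is still bottom-heavy. Moreover $H^\eta_j\ge(1-\eta)H_j$ and $2H_1^\eta-1<(1-\eta)(2H_1-1)$, so all the inequalities of case 2 become strict. Lemma 3 gives $S(G)\le S(H^\eta)$.

In both cases, let $\eta\to0$. Case 3 is symmetric to case 2.

*Part (b), sufficiency.* It is enough to show that $G\to H$ implies one of the three cases. If $G$ and $H$ are not at the same end, Proposition 1 gives case 1.

Suppose that both are bottom-heavy. Fix $j>1$ and put

$$g=f_{3/2}+\frac{2G_1-1}{G_j}\,e_j,\qquad \tilde g=(1-\delta)g+\delta Kg .$$

Then $Gg=0$. Since $g(1)=-1$ and $g\ge1$ elsewhere, we have $\tilde g(i)\ge1-2\delta>0$ for $i>1$.

Apply Lemma 1 at $x=1$. Here $\pi=\rho(1)\le1/2$, because $1=\int\rho\,d(P+Q)\ge2\rho(1)$. The measure $D_\pi$ vanishes at grade 1 and is nonnegative elsewhere, so

$$(1-\pi)Hg=(1-\pi)Hg-\pi Gg=D_\pi\tilde g\ge0 .$$

Thus $Hg\ge0$, which is the $j$th inequality of case 2. The top-heavy case is symmetric. QED

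### Proof of Proposition 3

*Concentration.* Fix a seller $s$ and a point $z$. Let $\xi_t$ and $\varepsilon_t$ be the increments of $V_s(z)$ and of the exposure of $s$ at transaction $t$. Condition on the past and on the adversary's choices for that transaction. Then $\varepsilon_t$ is the probability that $s$ is drawn, so $|\xi_t|\le1$ and $\mathbb E\xi_t^2\le\varepsilon_t$.

Let $\bar V_s(z)$ be the running sum of the conditional means of the $\xi_t$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process

$$\exp\{\lambda(V_s(z)-\bar V_s(z))-\lambda^2E\}$$

is a supermartingale for each $|\lambda|\le1$. A nonnegative supermartingale that starts at 1 ever exceeds $e^L$ with probability at most $e^{-L}$ (Ville, 1939).

Apply this with $\lambda=\pm2^{-j}$ and $L=L_j$, for all $j\ge1$, all sellers, and the $k+1$ half-integers $z$. The failure probabilities sum to $\alpha$. Every $f_z$ is a convex combination of the cuts at two adjacent half-integers. Hence, with probability at least $1-\alpha$,

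$$|V_s(z)-\bar V_s(z)|\le w(E)\quad\text{for all sellers, all }z\text{ and all times.} \tag{8}$$

Assume (8) from now on.

*Reduction to a single attack.* Tiers never merge, so two sellers $s,s'$ in the same tier have had the same increments $\varepsilon_t$ throughout. Let $P$ and $Q$ be their experience distributions. Let $\bar K$ be the average of the unfair buyers' kernels with weights $\varepsilon_t$, chosen arbitrarily if $U=0$. By linearity,

$$\bar V_s(z)=E\cdot Gf_z,\qquad \bar V_{s'}(z)=E\cdot Hf_z,$$

where $G$ and $H$ are given by (2) with share $U/E$ and kernel $\bar K$. When $E\ge E_0$, this share is at most $\delta$. These identities hold on every sample path, so Proposition 1 applies even though $\bar K$ is random.

*Part (a).* If $s'$ outranks $s$, then (8) gives $Gf_z<0<Hf_z$ for some $z$, and so $M(G)<M(H)$. This is impossible if $P=Q$, because then $G=H$. By Proposition 1, it is also impossible if $P$ is better than $Q$. Comparability leaves only that $Q$ is better than $P$. Any two sellers in different tiers were separated by such a comparison.

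*Part (b).* We have $4/\theta\le2^j<8/\theta$. If $E>32L_j/\theta^2$, then

$$2w(E)\le\theta E/2+16L_j/\theta<\theta E .$$

Suppose that a tier with such an exposure, and with $E\ge E_0$, contains different distributions. Let its lower part consist of the sellers with the worst one. For $s$ in that part and $s'$ in the rest of the tier, (4) gives a point $z$ with $\bar V_{s'}(z)=-\bar V_s(z)\ge\theta E$. By (8), $s'$ outranks $s$. Step 3 therefore cannot have ended with this tier undivided. QED

### Proof of Proposition 4

Let $\varphi$ be the standard normal density, and put

$$h_d(\pi)=\int|(1-\pi)\varphi(x-d)-\pi\varphi(x)|\,dx .$$

This function is convex in $\pi$ and symmetric about $1/2$. Hence

$$h_d(\pi)\ge h_d(1/2)=\tau(d). \tag{9}$$

For $0<\pi<1$ and $d>0$, let $x_*$ solve $(1-\pi)\varphi(x_*-d)=\pi\varphi(x_*)$. Then

$$h_d(\pi)=(1-\pi)\bigl(1-2\Phi(x_*-d)\bigr)-\pi\bigl(1-2\Phi(x_*)\bigr).$$

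The partial derivative of the right side in $x_*$ vanishes, so

$$\frac{\partial h_d(\pi)}{\partial d}=2(1-\pi)\varphi(x_*-d)=2\sqrt{\pi(1-\pi)\varphi(x_*)\varphi(x_*-d)}\le\varphi(d/2)=\tau'(d).$$

The inequality uses $\pi(1-\pi)\le1/4$ and $x^2+(x-d)^2\ge d^2/2$. Integrating gives

$$h_{d'}(\pi)-h_d(\pi)\le\tau(d')-\tau(d)\qquad(d'\ge d). \tag{10}$$

This also holds for $\pi\in\{0,1\}$, where $h_d=1$. With the convention $h_\infty=1$, it holds for $d'=\infty$ by (9).

*Part (a).* Put $d=\Delta/\sigma$ and $d'=\Delta/\sigma_u$. Argue as in (6), but bound the unfair term by $\|(1-\pi)Q'-\pi P'\|=h_{d'}(\pi)$. Using (9) and (10),

$$\begin{aligned}Hf&\ge(1-\delta)h_d(\pi)-\delta h_{d'}(\pi)\\&=(1-2\delta)h_d(\pi)-\delta\bigl(h_{d'}(\pi)-h_d(\pi)\bigr)\\&\ge(1-2\delta)\tau(d)-\delta\bigl(\tau(d')-\tau(d)\bigr)=\kappa .\end{aligned}$$

*Part (b).* Write $Q-P=\tau(d)(\Lambda^+-\Lambda^-)$, where $\Lambda^+$ and $\Lambda^-$ are mutually singular probability measures. With probability $\beta$, let an unfair rater draw her rating from $\Lambda^-$ if her signal exceeds $\mu+\Delta/2$, and from $\Lambda^+$ otherwise. With probability $1-\beta$, let her report a fixed constant. Then

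$$H-G=\bigl((1-\delta)\tau(d)-\beta\delta\,\tau(d')\bigr)(\Lambda^+-\Lambda^-).$$

If $\kappa\ge0$, take $\beta=1$. Otherwise take the $\beta\in(0,1)$ that makes the coefficient zero.

*Part (c).* If $\sigma_u=\sigma$, both conditions hold for every $\delta<1/2$. If $\sigma_u=0$, both are equivalent to $\delta=0$.

Otherwise put $c=\sigma/\sigma_u>1$. The function $\tau$ is strictly concave on $[0,\infty)$, with $\tau(0)=0$ and $\tau'(0)>0$. Hence $\tau(cd)/\tau(d)<c$ for all $d>0$, and this ratio tends to $c$ as $d\to0$. It follows that $\kappa>0$ for all $\Delta>0$ exactly when $\delta c\le1-\delta$, which is (5). QED
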